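\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\step}[1]{\par\medskip\noindent{\bf #1.}\quad}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cU}{\mathcal U}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\iO}{\int_\Omega}
\newcommand{\iG}{\int_\Gamma}
\newcommand{\dt}{\partial_t}
\newcommand{\dn}{\partial_\nu}
\newcommand{\rb}{\bar\rho}
\newcommand{\ub}{\bar u}
\newcommand{\eps}{\varepsilon}
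\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Exact velocity controllability below a sharp variance threshold\\
for the pure Cahn--Hilliard system with regular potentials\\
and dynamic boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We consider the nonviscous Cahn--Hilliard system with convection and dynamic boundary
conditions in a smooth bounded three-dimensional domain, for smooth semiconvex potentials
of at most quartic growth that satisfy the usual lower bound and compatibility condition.
The only control is a smooth incompressible velocity, which vanishes near the wall and
whose size is not restricted. Given a nonconstant initial state, a scalar ordinary
differential equation yields a number $R(T)$ that bounds the $L^2$ distance of the state
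from its mean value at time~$T$, whatever the velocity. We prove that every trajectory of
the system with the same mass, whose final state is nonconstant and lies strictly below
this threshold, can be joined \emph{exactly} before time~$T$. No smallness is assumed, and
the linearized system need not be controllable. For the classical quartic potential, with
either zero mean value or a sufficiently deep quench in the spinodal range, it follows
that every nonconstant stationary solution, stable or not, is reached in finite time from
every nonconstant initial state with the same mass.
\end{abstract}

\section{Introduction}

Gilardi and Sprekels \cite{GS} investigated the pure (that is, nonviscous) Cahn--Hilliard
system with convection,
\begin{equation}\label{bulk}
 \dt\rho+u\cdot\nabla\rho-\Delta\mu=0,\qquad \mu=-\Delta\rho+f'(\rho)
 \qquad\text{in }\Omega\times(0,T).
\end{equation}
It describes phase separation in a fluid that fills a container $\Omega\subset\R^3$ and is
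stirred with the divergence-free velocity~$u$. The unknowns are the order parameter $\rho$
and the chemical potential~$\mu$, and the model case for $f$ is a positive multiple of
\begin{equation}\label{freg}
 f_{reg}(r):=\tfrac14(r^2-1)^2 .
\end{equation}
On the wall $\Gamma:=\partial\Omega$, the traces of $\rho$ and $\mu$ obey the dynamic
boundary conditions
\begin{equation}\label{wall}
 \dt\rho_\Gamma+\dn\mu-\Delta_\Gamma\mu_\Gamma=0,\qquad
 \mu_\Gamma=\dn\rho-\Delta_\Gamma\rho_\Gamma+f_\Gamma'(\rho_\Gamma),
\end{equation}
where $f_\Gamma$ is a second potential. The total mass $\iO\rho+\iG\rho_\Gamma$ is
conserved, and we call $m$ the corresponding mean value.

Well-posedness is due to \cite{CGS13}. Extending the viscous theory of
\cite{CGS14,CGS17}, the paper \cite{GS} shows that $\omega$-limit points are stationary
solutions and, for everywhere defined smooth potentials, that optimal velocities for a
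tracking functional exist and satisfy first-order conditions. One question underlies both
results and is answered by neither: \emph{which patterns can be produced by stirring?} In
particular, can the velocity select the final equilibrium?

The present paper answers this for potentials of at most quartic growth and velocities of
unrestricted size, except for borderline states. Convection drops out of the balance law
for the variance $\|\rho-m\|^2$, the norm being that of $L^2(\Omega)\times L^2(\Gamma)$.
This gives a bound $\|\rho(T)-m\|\le R(T)$, where $R$ solves a scalar differential
equation. Theorem~\ref{Main} states that, from any nonconstant initial datum, \emph{every
trajectory $\rb$ with mean value $m$ and $0<\|\rb(T)-m\|<R(T)$ can be joined exactly before
time~$T$}. The pattern on the wall is prescribed as well, although the velocity vanishes
near~$\Gamma$. For the classical potential, with $m=0$ or a deep quench,
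Theorem~\ref{Longtime} deduces that all nonconstant equilibria of the given mass are
attained in finite time.

Two obstacles have to be overcome. First, fast stirring only rearranges the values of
$\rho$. To go beyond rearrangements, we use a thin layer in which the fourth-order
dissipation makes $\rho$ behave like a rigid lever. Second, the linearization may be
uncontrollable. If $\Omega$ is a ball and $\rb$ is radial and unstirred, then
$v\cdot\nabla\rb$ has zero spherical averages for every divergence-free~$v$, so that no
radial mode is affected at first order. We therefore work with the quadratic flux across
the level sets of~$\rb$. Fast oscillations produce a flux of one sign only. The other sign
comes from a decaying perturbation that spirals at the edge of its support, and rests on
the identity $(1+i)^4=-4$.

Let us turn to the literature. For the longtime behavior, convergence to a single
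equilibrium under decaying velocities is proved for a bulk--surface system in \cite{KPSY},
and \cite{FFIT} shows that sufficiently mixing flows suppress phase separation on the
torus. For optimal control by the velocity we refer to \cite{RS,CGS14,GS}.

The controllability results known to us use other controls. Guzm\'an \cite{Guz} obtained
local exact controllability to trajectories in one dimension. Global approximate and null
controllability on the torus by a mass source are proved in \cite{HMT}; see \cite{HMW} for
approximate controllability with a fluid coupling, where a mass source is again used, and
\cite{MM} for multiplicative controls. For the second-order Fokker--Planck equation, Duprez
and Lissy \cite{DL} proved local exact controllability to trajectories by a drift that is
not required to be incompressible. Hu \cite{Hu} obtained approximate mixing for pure
transport by realizing products of projections with incompressible flows. We know of no
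earlier exact controllability result for \eqref{bulk} in which an incompressible velocity
is the only control.

Several of our tools are borrowed. Permutations of cubes are approximated by flows as in
\cite{BG}, and rotating a vector by successive projections is a device from quantum
measurement \cite{AV}. The lever was suggested by the microstructures of \cite{CS}. Our
Carleman estimate uses the weights of \cite{FI}, which were adapted to dynamic boundary
conditions in \cite{MMS}, and a factorization as in \cite{LRR}; see \cite{GK} for another
fourth-order parabolic estimate. The last step combines the fictitious control method
\cite{CL}, the power series method \cite[Ch.~8]{Cor}, a time splitting in the manner of
\cite{LR}, and Nash's choice of an amplitude as the square root of a defect \cite{Nash}.

Assumptions and results are stated in Section~\ref{STATEMENT}. Section~\ref{APPROX} deals
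with the threshold and with approximate steering, and Section~\ref{LINEAR} with the
linearized system. The two theorems are proved in Sections~\ref{EXACT} and~\ref{LONG}.

\section{Statement of the problem and results}\label{STATEMENT}

Let $\Omega\subset\R^3$ be a bounded, connected and smooth open set, and put
\begin{gather*}
 \cH:=L^2(\Omega)\times L^2(\Gamma),\qquad
 \cV:=\{(v,v_\Gamma)\in H^1(\Omega)\times H^1(\Gamma):\ v_\Gamma=v_{|\Gamma}\},\\
 \cW:=\cV\cap\bigl(H^2(\Omega)\times H^2(\Gamma)\bigr).
\end{gather*}
We denote a pair by a single letter and regard it as a function on $\overline\Omega$,
endowed with the measure $dx+d\Gamma$. Mean values and the Lebesgue norms $\|\cdot\|_p$
refer to this measure, and $(\cdot,\cdot)$ and $\|\cdot\|$ are the inner product and the
norm of~$\cH$. We set
\[
 Av:=(-\Delta v,\ \dn v-\Delta_\Gamma v_\Gamma),\qquad
 F(v):=(f'(v),\ f_\Gamma'(v_\Gamma)).
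\]
The operator $A$ is self-adjoint and nonnegative in $\cH$ with domain $\cW$ (see
\cite[Lem.~3.1]{CGS13}). It has a compact resolvent and smooth eigenfunctions, and its
kernel consists of the constants. Its inverse on the functions with zero mean value is
denoted by~$\cN$.

We assume throughout that, for some $C_0>0$ and all $r\in\R$,
\begin{align}
 &f,f_\Gamma\in C^\infty(\R)\ \text{are bounded from below},\qquad
 -C_0\le f''(r),\,f_\Gamma''(r)\le C_0(1+r^2),\label{hp1}\\
 &|f'(r)|\le C_0\bigl(1+|r|+|f_\Gamma'(r)|\bigr),\label{hp2}\\
 &\rho_0\in\cW\ \text{is not constant and has mean value } m.\label{hp3}
\end{align}
The admissible velocities are
\[
 \cU:=\{u\in C_c^\infty(\Omega\times(0,+\infty))^3:\ \dv u=0\}.
\]
For $u\in\cU$ and any initial datum in $\cW$, the problem \eqref{bulk}, \eqref{wall} has a
unique global weak solution with $\rho\in H^1(0,T;\cV^*)\cap L^\infty(0,T;\cV)$ and
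$\mu\in L^2(0,T;\cV)$ for all~$T$. This is \cite[Thm.~2.1]{GS}, proved in \cite{CGS13},
applied with the convex part $f(r)-f(0)-f'(0)r+C_0r^2$ and its analogue for~$f_\Gamma$.
Condition \eqref{hp2} is needed only here. As $F(\rho)\in L^\infty(0,T;\cH)$, we have
$\rho\in L^2(0,T;\cW)\cap C^0([0,T];\cH)$ and
\begin{equation}\label{eq}
 \dt\rho+u\cdot\nabla\rho+A\bigl(A\rho+F(\rho)\bigr)=0\qquad\text{in }L^2(0,T;\cW^*),
\end{equation}
where the boundary component of $u\cdot\nabla\rho$ is zero.

Let $\cR_T(\rho_0):=\{\rho(T):u\in\cU\}$ be the reachable set. Since the system is
smoothing, one can only hope to reach states that lie on some trajectory. We therefore
introduce the set
\[
 \cE:=\bigcup\,\bigl\{\cR_{\bar T}(\rb_0):\ \bar T>0,\ \rb_0\in\cW
 \text{ with mean value }m\bigr\}.
\]
It depends on $\rho_0$ only through~$m$. It is dense among the elements of $\cH$ with mean
value $m$, and it contains every \emph{stationary solution} with this mean value, that is,
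every such $\rho^s\in\cW$ for which $A\rho^s+F(\rho^s)$ is a constant.

Testing \eqref{eq} by $\rho-m$ gives
\begin{equation}\label{var}
 \frac12\frac d{dt}\|\rho-m\|^2=G(\rho),\qquad\text{where }G(v):=-(Av,Av+F(v)).
\end{equation}
With the unit sphere $\cS:=\{e\in\cH:(e,1)=0,\ \|e\|=1\}$, we define $\gamma$ and $R$ by
\begin{equation}\label{ode}
 \gamma(r):=\sup_{e\in\cS\cap\cW}\frac{G(m+re)}r\quad(r>0),\qquad
 R'=\gamma(R),\quad R(0)=\|\rho_0-m\|.
\end{equation}
We check in Section~\ref{APPROX} that $\gamma$ is finite and locally Lipschitz continuous
and that $R$ stays positive. If $R$ blows up, we set $R:=+\infty$ from then on. Here is our
main result.

\begin{theorem}\label{Main}
Assume \eqref{hp1}--\eqref{hp3}. Then, for every $T>0$,
\begin{equation}\label{incl}
 \{z\in\cE:\ 0<\|z-m\|<R(T)\}\ \subset\ \cR_T(\rho_0)\ \subset\
 \{z\in\cE:\ \|z-m\|\le R(T)\}.
\end{equation}
More precisely, let $\rb$ be a solution with mean value $m$ and velocity $\ub\in\cU$, and
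let $\bar T>0$ satisfy $0<\|\rb(\bar T)-m\|<R(T)$. Then there are $u\in\cU$ and $T_*<T$
such that the solution starting from $\rho_0$ fulfills
\[
 (\rho,u)(t)=(\rb,\ub)(t+\bar T-T)\qquad\text{for all }t\ge T_* .
\]
Finally, if the constant $m$ is stationary, i.e., if $f'(m)=f_\Gamma'(m)$, then
$m\notin\cR_T(\rho_0)$.
\end{theorem}

Thus a nonconstant $z\in\cE$ is reachable in arbitrarily short times if its variance is
smaller than that of $\rho_0$, and it is not if its variance is larger. Over longer times
the spinodal instability supplies variance, which leads to our second result.

\begin{theorem}\label{Longtime}
Let $f=f_\Gamma=\kappa f_{reg}$, and assume \eqref{hp3} and one of the following
conditions:
\begin{itemize}
\item[(a)] $m=0$ and $\kappa>0$;
\item[(b)] $3m^2<1$ and $\kappa\ge\kappa_0$, where $\kappa_0$ depends only on $\Omega$
and~$m$.
\end{itemize}
Let $\rho^s$ be any nonconstant stationary solution with mean value~$m$. Then, for every
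sufficiently large $T$, there is $u\in\cU$, supported in $\Omega\times(0,T)$, such that
$\rho(t)=\rho^s$ for all $t\ge T$.
\end{theorem}

\begin{remark}
These statements bear on both parts of \cite{GS}. Under the assumptions of
Theorem~\ref{Longtime}, each nonconstant stationary solution of the right mass is the
$\omega$-limit of a trajectory starting from the given~$\rho_0$. Moreover, \eqref{incl} and
the density of $\cE$ give the value of the terminal tracking problem without cost or
constraint on the control: for $\hat\rho\in\cH$ with mean value~$m$,
\[
 \inf_{u\in\cU}\|\rho(T)-\hat\rho\|=\bigl(\|\hat\rho-m\|-R(T)\bigr)^+ .
\]
\end{remark}

\begin{remark}
We give no bound on the size of~$u$. We do not decide which states with $\|z-m\|=R(T)$ are
reachable, nor whether $m$ is reachable when it is not stationary. Viscous systems and
singular potentials are not covered.
\end{remark}

We will use the following interpolation and trace inequalities for $v\in\cW$:
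\begin{equation}\label{GN}
\begin{aligned}
 \|v\|_\infty&\le c\,\|v\|^{1/4}\|v\|_\cW^{3/4},&\qquad
 \|v\|_{18/5}^3&\le c\,\|v\|^2\|v\|_\cW,\\
 \|v\|_{L^4(\Gamma)}&\le c\,\|v\|^{3/4}\|v\|_\cW^{1/4},&
 \|\dn v\|_{L^4(\Gamma)}&\le c\,\|v\|_\cW .
\end{aligned}
\end{equation}
The letter $c$ denotes constants that may vary from place to place and are independent of
the small or large parameters of the argument at hand. A subscript indicates a further
dependence.

\section{The threshold and approximate steering}\label{APPROX}

\step{Estimates that do not involve the velocity}
For $v\in\cW$, integration by parts, \eqref{hp1} and \eqref{GN} give
\begin{align*}
 (Av,F(v))&=\iO f''(v)|\nabla v|^2+\iG f_\Gamma''(v)|\nabla_\Gamma v|^2
 +\iG(f_\Gamma'-f')(v)\,\dn v\\
 &\ge-C_0\|v\|\|Av\|-c\,\|v\|_\cW\bigl(1+\|v\|^{9/4}\|v\|_\cW^{3/4}\bigr).
\end{align*}
Hence, by Young's inequality,
\begin{equation}\label{coerc}
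 G(v)\le-\tfrac12\|Av\|^2+c\,(1+\|v\|)^{18}.
\end{equation}
For $r$ in a compact subset of $(0,+\infty)$, the supremum in \eqref{ode} can thus be
restricted to a bounded subset of $\cW$. On such a set the functions
$r\mapsto G(m+re)/r=-(Ae,rAe+F(m+re))$ are uniformly Lipschitz continuous. So $\gamma$ is
finite and locally Lipschitz continuous. A fixed $e\in\cS\cap C_c^\infty(\Omega)$ shows
that $\gamma(r)\ge-cr$ for $r\le1$, whence $R>0$. By \eqref{var}, the function
$r(t):=\|\rho(t)-m\|$ satisfies $r'\le\gamma(r)$ where it is positive. Therefore $r\le R$,
which is the second inclusion in \eqref{incl}.

Next, $\|F(v)\|_1\le c(1+\|v\|^2\|v\|_\infty)$. By \eqref{var}, \eqref{GN} and
\eqref{coerc}, for every $M$ there is $t_M\in(0,1]$ with the following property. If
$\|\rho(a)\|\le M$, then, for all $t\in[a,a+t_M]$, all intervals $I\subset[a,a+t_M]$ and
all smooth functions $\varphi(x,t)$,
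\begin{gather}
 \|\rho(t)\|^2\le\|\rho(a)\|^2+c_M(t-a),\qquad \int_I\|\rho\|_\cW^2\le c_M,\label{short}\\
 \int_I|(A\rho+F(\rho),A\varphi)|\le
 c_M\Bigl(|I|^{1/2}\sup_I\|A\varphi\|+|I|^{5/8}\sup_I\|A\varphi\|_\infty\Bigr).\label{weak}
\end{gather}
Neither $t_M$ nor $c_M$ depends on~$u$. For $\varphi\in C^\infty(\overline\Omega)$ we also
have
\[
 \frac12\frac d{dt}\|\rho-\varphi\|^2
 =G(\rho)+(A\rho+F(\rho),A\varphi)-(\rho,u\cdot\nabla\varphi),
\]
so that, on the same time interval,
\begin{equation}\label{hold}
 \|\rho(t)-\varphi\|^2+\frac12\int_a^t\|A\rho\|^2\le\|\rho(a)-\varphi\|^2+c\,(t-a).
\end{equation}
Here $c$ depends only on $M$ and on bounds for $\|\varphi\|_{C^2}$ and for $|u|$
on~$[a,t]$.

Velocities are built piece by piece. Suppose that $u$ has been chosen up to a time $a$,
near which it vanishes, and let $y:=\rho(a)$. We call $z\in\cH$ \emph{approachable
from~$y$} if, for every $\eps>0$, there are $t\in(0,\eps)$ and a continuation of $u$ by a
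divergence-free field in $C_c^\infty(\Omega\times(a,a+t))^3$ such that
$\|\rho(a+t)-z\|<\eps$. Such states form a closed set. We take $a=0$ to simplify the
notation. Maps $X$ of $\Omega$ are extended by the identity on~$\Gamma$.

\begin{lemma}\label{Cubes}
Consider finitely many cubes of a cubic grid that are contained in $\Omega$ and connected
through common faces, and a permutation of them. There is a measure-preserving map $X$,
which permutes the cubes isometrically in the prescribed way and is the identity
elsewhere, such that $y\circ X^{-1}$ is approachable from~$y$.
\end{lemma}

\begin{proof}
First let $X_t$ be the flow of a divergence-free $v\in C_c^\infty(\Omega\times(0,1))^3$,
and take $u:=\sigma^{-1}v(\cdot,t/\sigma)$. We test \eqref{eq} by
$\varphi\circ X_{t/\sigma}^{-1}$ with $\varphi\in C^\infty(\overline\Omega)$. By
\eqref{weak}, $\rho(\sigma)\to y\circ X_1^{-1}$ weakly in $\cH$ as $\sigma\to0$, and the
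convergence is strong by \eqref{short}.

The isometries $y\mapsto y\circ X_1^{-1}$ form a group, and its strong closure is stable
under composition. So it suffices to exchange two adjacent cubes. In suitable coordinates
their union is the box $(-2d,2d)\times(-d,d)^2$. The function
$H_k:=((x_1/2d)^{2k}+(x_2/d)^{2k})^{1/k}$ is even and homogeneous of degree two. Hence all
nontrivial orbits of $(-\partial_2H_k,\partial_1H_k,0)$ have the same period, and half a
period maps $(x_1,x_2)$ to $-(x_1,x_2)$. Multiplied by a cutoff function of $(H_k,x_3)$
supported in $(0,1)\times(-d,d)$, this field is smooth, divergence-free and compactly
supported. As $k\to\infty$ and the set where the cutoff equals one exhausts this rectangle,
the half-period maps converge in measure to the half-turn of the box.
\end{proof}

\begin{lemma}\label{Lever}
For every $e\in\cS$, the state $m+(y,e)e$ is approachable from~$y$.
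\end{lemma}

\begin{proof}
By density we may assume that $e$ is a polynomial. It is not constant, so preimages of null
sets under $e$ are null sets.

\step{The lever}
Assume $0\in\Omega$. Let $B'\subset\R^2$ be a small disc centered at $0$, let
$\chi\in C_c^\infty(2B')$ equal one on $B'$, and let $\eta\in C_c^\infty(-1,1)$ equal one
on $(-\frac12,\frac12)$. For small $\delta>0$, set
\[
 w:=e+\chi(x_1,x_2)\,\eta(x_3/\delta^6)\,\bigl(x_3/\delta^8-e\bigr).
\]
Then $w=e$ outside $Z_\delta:=2B'\times(-\delta^6,\delta^6)$, and
\begin{equation}\label{wbounds}
 \|w-e\|\le c\delta,\qquad\|Aw\|\le c\delta^{-11},\qquad\|Aw\|_\infty\le c\delta^{-14}.
\end{equation}
Let $\cK$ be the closed subspace of those elements of $\cH$ whose bulk component is a Borel
function of~$w$.

\step{Mixing within the level sets of $w$}
We claim that, for all $v\in\cH$ and $\eps>0$, there are a map $X$ as in Lemma~\ref{Cubes}
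and $k\in\cK$ with
\begin{equation}\label{mix}
 \|k\|\le\|v\|+1,\qquad\|v\circ X^{-1}-k\|_{\cV^*}\le\eps,\qquad
 \|w\circ X^{-1}-w\|\le\eps .
\end{equation}
We may assume that the bulk component of $v$ is uniformly continuous, and we give $k$ the
boundary component of~$v$. Cover the range of $w$ by finitely many short disjoint intervals
whose endpoints have null level sets. Take face-connected families of grid cubes of side
$h$ that exhaust $\Omega$ as $h\to0$. Sort the cubes into classes according to the interval
that contains the value of $w$ at the center. Every permutation preserving the classes
satisfies the last condition in \eqref{mix}, if the intervals are short and $h$ is small.

Choose such a permutation uniformly at random. Let $v_h$ be the step function given by the
values of $v$ at the centers, and let $k_h$ be its average over each class. For a random
permutation $\pi$ of $n\ge2$ objects, $\sum a_{\pi(i)}b_i$ has variance
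$(n-1)^{-1}\sum(a_i-\bar a)^2\sum(b_i-\bar b)^2$. Hence, for bounded $\varphi$, the
integral $\iO(v_h\circ X^{-1}-k_h)\varphi$ has mean zero and variance $O(h^3)$. So the
permutations can be chosen such that $v_h\circ X^{-1}-k_h\to0$ weakly in $L^2(\Omega)$, and
thus strongly in~$\cV^*$. Since $k_h$ coincides with a uniformly bounded step function of
$w$ outside a set of measure $o(1)$, the claim follows.

\step{Repeated mixing}
Fix $\delta$ and divide $[0,\delta^{23}]$ into $n$ equal parts. Within the first half of
each part we apply \eqref{mix} to the current state and then Lemma~\ref{Cubes}, both with
accuracy $n^{-2}$. During the rest of the part we take $u=0$. By \eqref{short}, there is a
time $t_n$ in one of the second halves with $\|\rho(t_n)\|_\cW^2\le c\delta^{-23}$. Along a
subsequence, $\rho(t_n)\to z_\delta$ strongly in~$\cH$.

By \eqref{weak}, the difference between $\rho(t_n)$ and the state at the end of the
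preceding mixing tends weakly to zero. Therefore $z_\delta\in\cK$. Each mixing changes
$(\rho,w)$ by $O(n^{-2})$, because $(v\circ X^{-1},w\circ X^{-1})=(v,w)$. By \eqref{weak}
and \eqref{wbounds}, all periods of rest together change it by at most
$c(\delta^{1/2}+\delta^{3/8})$. Thus $z_\delta$ has mean value $m$ and
\begin{equation}\label{zd}
 z_\delta=g(w)\ \text{in }\Omega,\quad\|z_\delta\|\le c,\quad
 \|z_\delta\|_\cW^2\le c\delta^{-23},\quad|(z_\delta-y,w)|\le c\delta^{3/8},
\end{equation}
with a Borel function $g$ depending on~$\delta$.

\step{Conclusion}
Fix $\Lambda>\|e\|_\infty$. On $B'\times(-\Lambda\delta^8,\Lambda\delta^8)$ we have
$z_\delta=g(x_3/\delta^8)$. So $g$ agrees almost everywhere in $(-\Lambda,\Lambda)$ with an
$H^2$ function, and
\[
 \int_{-\Lambda}^\Lambda|g''|^2\le c\,\delta^{24}\|z_\delta\|_\cW^2\le c\,\delta .
\]
Hence $|g(s)-\alpha_\delta-\beta_\delta s|\le c\delta^{1/2}$ for almost all $|s|<\Lambda$,
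with suitable numbers $\alpha_\delta,\beta_\delta$. The function
$v:=z_\delta-\alpha_\delta-\beta_\delta e$ then satisfies $|v|\le c\delta^{1/2}$ almost
everywhere in $\Omega\setminus Z_\delta$, and also on $\Gamma$ because it is continuous
on~$\overline\Omega$. In particular, $\alpha_\delta$ and $\beta_\delta$ are bounded. The
one-dimensional inequality
\[
 \int_{-\ell}^\ell v^2\le c\int_\ell^{2\ell}v^2+c\,\ell^4\int_{-\ell}^{2\ell}|v''|^2,
\]
used in the variable $x_3$ with $\ell=\delta^6$, gives $\int_{Z_\delta}v^2\le c\delta$. So
$\|v\|\to0$ as $\delta\to0$. Now \eqref{wbounds} and \eqref{zd} yield $\alpha_\delta\to m$
and $\beta_\delta\to(y,e)$.
\end{proof}

\begin{lemma}\label{Ball}
Every $z\in\cH$ with mean value $m$ and $\|z-m\|\le\|y-m\|$ is approachable from~$y$.
\end{lemma}

\begin{proof}
The maps $y\mapsto m+(y,e)e$ are nonexpansive, so Lemma~\ref{Lever} can be iterated. Choose
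$e_0\in\cS$ with $(y,e_0)=\|z-m\|$. If $z=m$, we are done. Otherwise, join $e_0$ to
$(z-m)/\|z-m\|$ by a great circle arc of length $\alpha\le\pi$, and divide it equally by
points $e_0,\dots,e_n$. The corresponding projections lead from $y$ to
$m+\cos^n(\alpha/n)(z-m)$, which tends to $z$ as $n\to\infty$.
\end{proof}

\begin{proposition}\label{Approx}
Let $t_0,\eps,U>0$, and let $z\in\cH$ have mean value $m$ and satisfy $\|z-m\|<R(t_0)$.
Then there are $t''<t_0$ and a divergence-free field in
$C_c^\infty(\Omega\times(0,t''))^3$ such that $\|\rho(t_0)-z\|<\eps$ for every continuation
$u\in\cU$ of this field with $|u|\le U$ on $[t'',t_0]$.
\end{proposition}

\begin{proof}
Let $J\subset(0,+\infty)$ be a compact interval and $\eta>0$. We claim that, for all small
$\tau>0$ and all $r\in J$, a state with $\|\rho(a)-m\|\ge r$ can be steered so that
\begin{equation}\label{euler}
 \|\rho(a+\tau)-m\|\ge r+\tau(\gamma(r)-\eta).
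\end{equation}
By continuity and compactness, there is a finite set of smooth $e\in\cS$ such that, for
each $r\in J$, one of the functions $\varphi:=m+re$ satisfies
$G(\varphi)/r\ge\gamma(r)-\eta/2$. By Lemma~\ref{Ball} we come within $\tau^2$ of $\varphi$
in a time less than~$\tau^2$. On the remaining interval $I$ we take $u=0$. By \eqref{hold},
$\sup_I\|\rho-\varphi\|^2+\int_I\|\rho\|_\cW^2\le c\tau$. Testing \eqref{eq} by $e$, we get
\[
 (\rho(a+\tau),e)=r+\tau\,\frac{G(\varphi)}r+O(\tau^2)
 -\int_I\bigl(A(\rho-\varphi)+F(\rho)-F(\varphi),Ae\bigr).
\]
Since $\|F(\rho)-F(\varphi)\|_1\le c(1+\|\rho\|_\infty)\|\rho-\varphi\|$, the last integral
is bounded in modulus by $c\tau\|Ae-q\|+c\tau^{3/2}(1+\|Aq\|)$ for every $q\in\cW$. It is
therefore $o(\tau)$, uniformly in $r\in J$. As $\|\rho-m\|\ge(\rho,e)$, this proves
\eqref{euler}.

Now let $r(\cdot)$ solve $r'=\min\{\gamma(r),K\}-\eta$ with $r(0)=R(0)$. If $K$ is large
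and $\eta$ is small, then $r$ is positive on $[0,t_0]$ and $r(t_0)>\|z-m\|$. This also
holds if $R(t_0)=+\infty$: then $\gamma>0$ on $[R(0),+\infty)$, so that the solution with
$\eta=0$ increases, and it follows $R$ up to any given level if $K$ is large. The Euler
polygons converge uniformly to~$r$. By \eqref{euler} and induction, we can thus achieve
$\|\rho(t')-m\|\ge\|z-m\|$ at any prescribed $t'<t_0$ close to~$t_0$.

Take a smooth $\varphi$ with $\|\varphi-z\|<\eps/4$, and put $M:=\|z\|+\eps$. Fix $t'$ such
that $t_0-t'\le t_M$ and $c(t_0-t')\le\eps^2/4$, where $c$ is the constant of \eqref{hold}
for the bound~$U$. By Lemma~\ref{Ball} we achieve $\|\rho(t'')-z\|<\eps/4$ at some
$t''\in(t',t_0)$, and \eqref{hold} gives the assertion.
\end{proof}

\section{The linearized system}\label{LINEAR}

From now on $(\rb,\ub)$ is the target of Theorem~\ref{Main}, translated in time so that
$\bar T$ becomes~$T$. We fix a positive $d<\min\{1,T,\bar T\}$ such that
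\begin{equation}\label{below}
 0<\|\rb(t)-m\|<R(t)\qquad\text{for }t\in[T-d,T].
\end{equation}
By \eqref{GN}, $\|A^je^{-tA^2}g\|_\infty\le c\,t^{-j/2-3/8}\|g\|$ for $j=0,1$ and
bounded~$t$. As $F(\rb)$ and $\ub\cdot\nabla\rb$ are bounded in $\cH$, Duhamel's formula
shows that $\rb$ is bounded on $\overline\Omega$, locally uniformly after its initial time.
In $\Omega$ it solves $\dt\rb+\Delta^2\rb=\Delta f'(\rb)-\dv(\rb\,\ub)$. The interior $L^p$
and Schauder estimates and a bootstrap then give $\rb\in C^\infty(\Omega\times[T-d,T])$.
We set
\[
 b:=(f''(\rb),f_\Gamma''(\rb_\Gamma)),\qquad\cL y:=\dt y+\ub\cdot\nabla y+A(Ay+by).
\]
On an interval $I\subset[T-d,T]$, the Cauchy problem for $\cL$ and the backward problem for
its adjoint are well posed in $H^1(I;\cW^*)\cap L^2(I;\cW)$. The quantity
$|y|_I:=\sup_I\|y\|+\|y\|_{L^2(I;\cW)}$ is estimated by the norms of the datum in $\cH$ and
of the source in $L^2(I;\cH)$. In this section we control $\cL$ by a fictitious mass
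source.

\begin{proposition}\label{Null}
Let $\omega\Subset\Omega$ be a ball. For every $I=(a,a+\ell)\subset[T-d,T]$ and every
$y_0\in\cH$ with zero mean value, there is $h\in C_c^\infty(\omega\times I)$, with
$\iO h(t)=0$ for all $t$, such that $h$ and the solution to $\cL y=h$, $y(a)=y_0$, vanish
on the second half of $I$, and
\[
 |y|_I\le e^{c/\sqrt\ell}\|y_0\|,\qquad
 \|h\|_{C^k}\le e^{c_k/\sqrt\ell}\|y_0\|\quad(k\ge0).
\]
The constants do not depend on $I$ or~$y_0$.
\end{proposition}

Fix balls $\omega_1\Subset\omega_2\Subset\omega$. There is a nonnegative
$\psi\in C^\infty(\overline\Omega)$ that equals the distance from $\Gamma$ near $\Gamma$
and has no critical point outside~$\omega_1$. Indeed, as in \cite[Lem.~1.1]{FI}, one extends
the distance to a Morse function and moves the critical points into $\omega_1$ by a
compactly supported diffeomorphism. We put $\varphi:=e^{\lambda\psi}$.

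\begin{lemma}\label{Carleman}
There are $\lambda,\tau_0,c>0$ such that, for all $\tau\ge\tau_0$, all $\zeta\in\mathbb C$
with $|\re\zeta|\le|\im\zeta|$, and all complex-valued $p\in\cW$,
\[
 \tau^3\|e^{\tau\varphi}p\|^2+\tau\iO|e^{\tau\varphi}\nabla p|^2\le
 c\,\|e^{\tau\varphi}(A-\zeta)p\|^2+c\,\tau^3\int_{\omega_1}|e^{\tau\varphi}p|^2 .
\]
\end{lemma}

\begin{proof}
Let $\tau\ge\lambda\ge1$. In this proof $c$ is independent of $\lambda$ until $\lambda$ is
fixed. Set $v:=e^{\tau\varphi}p$, $\sigma:=\tau\lambda\varphi$ and
$(g,g_\Gamma):=e^{\tau\varphi}(A-\zeta)p$. On $\Gamma$ we have $\varphi=1$ and
$\nabla\varphi=-\lambda\nu$. Thus $g=S_1v+S_2v$, where
\[
 S_1v:=-\Delta v-(\tau^2|\nabla\varphi|^2+\re\zeta)v,\qquad
 S_2v:=2\tau\nabla\varphi\cdot\nabla v+(\tau\Delta\varphi-i\im\zeta)v,
\]
and $g_\Gamma=\dn v+\tau\lambda v-\Delta_\Gamma v-\zeta v$. Integration by parts yields
$\re\iO S_1v\,\overline{S_2v}=I_\Omega+I_\Gamma$, with
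\begin{align*}
 I_\Omega&=2\tau\iO D^2\varphi(\nabla v,\nabla\bar v)
 +2\tau^3\iO D^2\varphi(\nabla\varphi,\nabla\varphi)|v|^2
 +\tau\re\iO\bar v\,\nabla\Delta\varphi\cdot\nabla v,\\
 I_\Gamma&=\tau\lambda\iG\bigl(|\dn v|^2-|\nabla_\Gamma v|^2
 +(\tau^2\lambda^2+\re\zeta)|v|^2\bigr)
 -\tau\re\iG\Delta\varphi\,\bar v\,\dn v+\im\zeta\,\im\iG\bar v\,\dn v .
\end{align*}
Since $\tau D^2\varphi=\lambda\sigma\nabla\psi\otimes\nabla\psi+\sigma D^2\psi$ and
$\sigma\ge\lambda^2$, we have
\[
 I_\Omega\ge2\lambda\iO\sigma^3|\nabla\psi|^4|v|^2
 -c\iO\bigl(\sigma|\nabla v|^2+\sigma^3|v|^2\bigr).
\]
Testing the boundary equation by $\bar v$ gives
\begin{align*}
 \iG\bigl(\re\zeta\,|v|^2-|\nabla_\Gamma v|^2\bigr)
 &=\tau\lambda\iG|v|^2+\re\iG(\dn v-g_\Gamma)\bar v,\\
 \im\iG\bar v\,\dn v&=\im\zeta\iG|v|^2+\im\iG g_\Gamma\bar v .
\end{align*}
Hence, for large $\lambda$,
\[
 I_\Gamma\ge\frac12\iG\bigl(\tau\lambda|\dn v|^2+\tau^3\lambda^3|v|^2\bigr)
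 -\iG|g_\Gamma|^2 .
\]
Testing the bulk equation by $\sigma\bar v$ gives
$\iO\sigma|\nabla v|^2-\zeta\iO\sigma|v|^2=E$, where
\[
 |E|\le c\iO\bigl(\sigma|g||v|+\sigma^2|\nabla v||v|+\sigma^3|v|^2\bigr)
 +\tau\lambda\iG|\dn v||v| .
\]
The condition on $\zeta$ implies $\iO\sigma|\nabla v|^2\le2|E|$, and so
\[
 \iO\sigma|\nabla v|^2\le c\iO\bigl(|g|^2+\sigma^3|v|^2\bigr)
 +c\iG\bigl(|\dn v|^2+\tau^2\lambda^2|v|^2\bigr).
\]
We combine these estimates with $I_\Omega+I_\Gamma\le\iO|g|^2$. As $|\nabla\psi|$ is
bounded away from zero outside $\omega_1$, the assertion follows by fixing $\lambda$ large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Null}]
We shift $I$ to $(0,\ell)$. The coefficients of $\cL$ are smooth in~$\Omega$. By the
interior parabolic estimates and scaling, at a distance at least $\ell/c$ from the boundary
of a cylinder contained in $\omega\times I$, each derivative of a solution to the
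homogeneous equation, or to its adjoint, is bounded by $c\ell^{-c}$ times the $L^2$ norm
over that cylinder.

\step{Interpolation inequality}
Let $p$ solve the adjoint equation $-\dt p+A^2p=\ub\cdot\nabla p-bAp$ on~$I$. Let $\eta$ be
continuous, equal to $0$ on $[2\ell/5,3\ell/5]$, equal to $1$ outside $[\ell/5,4\ell/5]$,
and affine in between. With $K:=1+\max\varphi$, put
\[
 \vartheta:=e^{-K\tau\eta}-e^{-K\tau},\qquad q:=\vartheta p,\qquad
 k:=-\dt q+A^2q=\ub\cdot\nabla q-bAq-\vartheta'p\in L^2(\R;\cH).
\]
The Fourier transform in time, with dual variable $\varsigma$, gives
$(A\mp\zeta)(A\pm\zeta)\hat q=\hat k$, where $\zeta^2=i\varsigma$. Note that
$|\re\zeta|=|\im\zeta|$. We apply Lemma~\ref{Carleman} to the two functions
$(A\pm\zeta)\hat q$, whose sum is $2A\hat q$, and then to~$\hat q$. Writing
$\|\cdot\|_\tau$ for the space-time $L^2$ norm after multiplication by $e^{\tau\varphi}$,
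we obtain
\[
 \tau^6\|q\|_\tau^2+\tau^4\|\nabla q\|_\tau^2+\tau^3\|Aq\|_\tau^2
 \le c\,\|k\|_\tau^2+e^{c\tau}\int_{\omega_1\times I}
 \bigl(|q|^2+|\Delta q|^2+|\dt q|^2\bigr).
\]
Now $|\vartheta'|\le5K\tau\ell^{-1}(\vartheta+e^{-K\tau})$. If $\tau\sqrt\ell$ is large,
then $c\|k\|_\tau^2$ is absorbed by the left-hand side, up to the term
$c\tau^2\ell^{-2}e^{-2\tau}\int_I\|p\|^2$. Moreover, $\vartheta\ge1/2$ on
$[2\ell/5,3\ell/5]$, and $\|p(s)\|\le c\|p(t)\|$ for $s\le t$. Together with the interior
estimates, this yields a constant $C_1$, independent of the interval, such that
\begin{equation}\label{interp}
 \|p(0)\|^2\le e^{C_1\tau}\int_{\omega_2\times I}|p|^2+e^{-\tau}\|p(\ell)\|^2
 \qquad\text{for }\tau\ge C_1\ell^{-1/2}.
\end{equation}

\step{Observability}
We use the telescoping argument of \cite{Mil}. Let $\Lambda:=1+1/C_1$. Split $I$ into
consecutive intervals $(a_j,a_{j+1})$ of lengths
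$\ell_j:=(1-\Lambda^{-2})\Lambda^{-2j}\ell$, $j\ge0$, and put $\tau_j:=C_1\ell_j^{-1/2}$.
Then $(C_1+1)\tau_j=C_1\tau_{j+1}$, and \eqref{interp} becomes
\[
 e^{-C_1\tau_j}\|p(a_j)\|^2-e^{-C_1\tau_{j+1}}\|p(a_{j+1})\|^2
 \le\int_{\omega_2\times(a_j,a_{j+1})}|p|^2 .
\]
Summation gives $\|p(0)\|^2\le e^{c/\sqrt\ell}\int_{\omega_2\times I}|p|^2$.

\step{A smooth source with zero mass}
By duality on the interval $(\ell/6,\ell/3)$, there is a source in
$L^2(\omega_2\times(\ell/6,\ell/3))$, of norm at most $e^{c/\sqrt\ell}\|y_0\|$, such that
the corresponding solution $y^\circ$ with $y^\circ(0)=y_0$ vanishes for $t\ge\ell/3$. Let
$y^*$ be the solution without source. Take a nonnegative $\chi\in C_c^\infty(\omega)$ equal
to one near $\overline\omega_2$, and a rescaled smooth cutoff $\eta_0(t)$ equal to $1$ for
$t\le\ell/6$ and to $0$ for $t\ge\ell/3$. The function
$\tilde y:=(1-\chi)y^\circ+\chi\eta_0y^*$ satisfies
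\[
 \cL\tilde y=\chi\eta_0'y^*+[\cL,\chi](\eta_0y^*-y^\circ).
\]
This source is supported in $\operatorname{supp}\chi\times[\ell/6,\ell/3]$. It involves
$y^*$ and $y^\circ$ only where they solve the homogeneous equation, so it is smooth and
obeys the required bounds. The mass $M(t):=(\tilde y(t),1)=\int_0^t\iO\cL\tilde y$ vanishes
outside $(\ell/6,\ell/3)$. Hence $y:=\tilde y-M\chi/\iO\chi$ and $h:=\cL y$ have all the
stated properties.
\end{proof}

\section{Exact controllability}\label{EXACT}

We now prove the remaining assertions of Theorem~\ref{Main}. We first show that a velocity
can imitate a small mass source up to a much smaller error. This is then used on a sequence
of shrinking time intervals.

\step{Coordinates adapted to the target}
By \eqref{below}, after relabeling the axes, $\partial_3\rb\ne0$ at some point of
$\Omega\times(T-d,T)$, whose position we take as the origin. Near this point we solve
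$r=\rb(x,t)$ for $x_3=Z(x_1,x_2,r,t)$ and set
\[
 \xi_1:=x_1,\qquad\xi_2:=\int_0^{x_2}|\partial_rZ(x_1,x_2',r,t)|\,dx_2' .
\]
For $t$ in a small interval, $x\mapsto(\xi,r)$ is a volume-preserving diffeomorphism from
an open subset of a fixed ball, compactly contained in $\Omega$, onto a fixed box
$D\times J$, where $D$ is a square. Functions with compact support in the box are extended
by zero to~$\overline\Omega$. We put $\av g(r,t):=\int_Dg\,d\xi$. The symbols $\nabla$,
$\dv$ and $\Delta$ still refer to~$x$. For vector fields $V$ with compact support in the
box,
\begin{equation}\label{flux}
 \av{\dv V}=\partial_r\av{V\cdot\nabla\rb}.
\end{equation}

Let $g$ be smooth and compactly supported in the box, with $\av g=0$. Fix a test function
$k(\xi_1)$ of integral one, and set
\[
 g_0:=\int g\,d\xi_1,\qquad G_1:=\int_{-\infty}^{\xi_1}(g-kg_0)\,d\xi_1',\qquad
 G_2:=k\int_{-\infty}^{\xi_2}g_0\,d\xi_2' .
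\]
Then $g=\partial_{\xi_1}G_1+\partial_{\xi_2}G_2$. Let $\cB g$ be the vector field with the
components $(-\partial_rG_1,-\partial_rG_2,g)$ in the coordinates $(\xi,r)$. It is
compactly supported in the box, and
\begin{equation}\label{B}
 \dv\cB g=0,\qquad\cB g\cdot\nabla\rb=g,\qquad\|\cB g\|_{C^l}\le c_l\|g\|_{C^{l+1}},
\end{equation}
where time derivatives may be included in the norms.

\step{Perturbations that a velocity produces at first order}
In the new coordinates, $\cL$ is the sum of $\dt$ and a fourth-order operator in $(\xi,r)$
with smooth coefficients. The coefficient of $\partial_r^4$ is $|\nabla\rb|^4$, and that of
$\partial_{\xi_1}^4$ is~$1$. Writing this operator in divergence form, we find smooth
functions $a_0,\dots,a_4$ such that, for compactly supported~$w$,
\[
 \av{\cL w}=\dt\av w+\sum_{l=0}^4\partial_r^l\av{a_lw}.
\]
Fix a nonnegative $\chi\in C_c^\infty(D)$ with $\int_D\chi^2=2$. For each $(r,t)$, let
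$\Pi$ be the orthogonal projection of $L^2(D,\chi\,d\xi)$ onto the span of
$1,a_0,\dots,a_4$. We restrict $J$ and the time interval to a neighborhood of a point
$(r_0,T_*)$, with $T-d<T_*<T$, at which this span has maximal dimension. Then a fixed
subfamily is a basis, and we express $\Pi g$ in this basis through the inverse Gram matrix,
which is smooth. For smooth $g$ we put $g^\sharp:=\chi\,(g-\Pi g)$. Then
\begin{equation}\label{sharp}
 \av w=\av{\cL w}=0\qquad\text{if }w=B(r,t)\,g^\sharp,
\end{equation}
for every smooth $B$ that is compactly supported in $J$ with respect to~$r$. The functions
$g^\sharp$ span an infinite-dimensional space at $(r_0,T_*)$. After shrinking the
neighborhood, the Gram--Schmidt process thus yields two smooth functions $\chi_1,\chi_2$ of
this form with
\[
 \av{|\nabla\rb|^4\chi_i\chi_l}=\delta_{il}.
\]
Finally, we fix $J_0:=(r_0-d_0,r_0+d_0)\Subset J$ and a ball $\omega$ whose coordinates stay
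in a compact subset of $D\times J_0$ for all $t$ near~$T_*$.

For $t<T_*$ we set
\[
 s:=T_*-t,\qquad\theta:=\exp(-s^{-2}),\qquad N:=\exp(s^{-3/2}),
\]
and we write $X\lesssim Y$ if $|X|\le e^{c/s}Y$. Powers of $1/s$ are $\lesssim1$, and
\begin{equation}\label{scales}
 \theta N^ce^{c/s}\to0\quad\text{as }s\to0,\ \text{for every }c.
\end{equation}

\step{A positive flux}
The flux across the level sets of $\rb$ will turn out to be the quadratic form
\[
 Q(w):=-\Bigl\langle w\,\cL w+\tfrac12\nabla\rb\cdot\nabla\bigl(f'''(\rb)w^2\bigr)
 \Bigr\rangle .
\]
Let $\beta(r):=(d_0^2-(r-r_0)^2)^{-1}$ on~$J_0$. Expressions containing the factor
$e^{-\beta}$ are extended by zero outside~$J_0$. Define
\[
 w_1:=\theta\,\re\bigl(e^{-(1+i)\beta}(\chi_1+i\chi_2)\bigr)=\theta e^{-\beta}W,\qquad
 W:=\chi_1\cos\beta+\chi_2\sin\beta .
\]
We have $\beta^{(l)}=O(\beta^{l+1})$, $\dt\theta=-2s^{-3}\theta$ and $(1+i)^4=-4$.
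Therefore
\[
 \cL w_1=\theta e^{-\beta}\bigl(-2s^{-3}W-4(\beta')^4|\nabla\rb|^4W+O(\beta^7)\bigr),
\]
uniformly in~$s$. Since $\av{|\nabla\rb|^4W^2}=1$, it follows that
\[
 Q(w_1)=\theta^2e^{-2\beta}j,\qquad j=2s^{-3}\av{W^2}+4(\beta')^4+O(\beta^7).
\]
Near the endpoints of $J_0$, $(\beta')^4$ is comparable to $\beta^8$. So the sum of the
last two terms is bounded from below on~$J_0$. As $\av{W^2}$ is bounded away from zero,
there is $s_0>0$ such that
\begin{equation}\label{jpos}
 j\ge2\qquad\text{for }r\in J_0\text{ and }0<s\le s_0 .
\end{equation}
Every derivative of $j$ is bounded by a polynomial in $\beta$ and~$1/s$.

\step{Imitating a mass source}
Let $h$ be smooth for $0<s\le s_0$ and supported in $\omega$, with $\iO h(t)=0$. Then
$\Phi(r,t):=\int_{-\infty}^r\av h\,dr'$ is supported in a fixed compact subinterval
of~$J_0$. Suppose that
\begin{equation}\label{adm}
 |\Phi|\le\theta^2e^{-2\beta},\qquad
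 \partial^\alpha h\lesssim\theta^2\quad\text{for every space-time derivative }
 \partial^\alpha .
\end{equation}
The constants below depend on $h$ only through those in \eqref{adm}. By \eqref{jpos}, the
function
\[
 B:=e^{-\beta}\bigl(j+\theta^{-2}e^{2\beta}\Phi\bigr)^{1/2}
\]
is smooth, it is $\lesssim1$ together with each of its derivatives, and
$\theta^2B^2=Q(w_1)+\Phi$. We put
\[
 w_2:=\theta N^{-2}B\,(\cos N\xi_1)^\sharp,\qquad w:=w_1+w_2 .
\]
Integration by parts in $\xi_1$ shows that $\Pi(\cos N\xi_1)$ and each of its derivatives
are $\lesssim N^{-l}$ for every~$l$. Since $\dt N\lesssim N$, we get
\[
 \cL w_2=\theta N^2B\chi\cos N\xi_1+\theta N\,(P_1\cos N\xi_1+P_2\sin N\xi_1)
 +\theta N^{-2}P_3,
\]
where the $P_l$ and their derivatives in $(\xi,r)$ are $\lesssim1$.

We now expand $Q(w_1+w_2)$. As $\av{\chi^2\cos^2N\xi_1}=1+O(1/N)$, we have
$\av{w_2\cL w_2}-\theta^2B^2\lesssim\theta^2/N$. Three integrations by parts in $\xi_1$
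give $\av{w_1\cL w_2}\lesssim\theta^2/N$. The other terms containing $w_2$ obey the same
bound, because $w_2$ and $\nabla w_2$ are $\lesssim\theta/N$. These estimates persist after
differentiation in $r$, which does not act on the oscillating factors. By the choice of
$B$, we conclude that
\begin{equation}\label{E}
 E:=\partial_r\bigl(Q(w)+\Phi\bigr)\lesssim\theta^2/N .
\end{equation}

By \eqref{sharp} we may define
\[
 v_1:=-\cB(\cL w),\qquad q:=\dv(wv_1)-\tfrac12\Delta\bigl(f'''(\rb)w^2\bigr).
\]
From \eqref{flux} and \eqref{B} we get $\av q=\partial_rQ(w)$, so that $\av{q+h}=E$. Hence
we may also define
\[
 v_2:=-\cB\bigl(q+h-\tfrac12\chi^2E\bigr),\qquad v:=v_1+v_2,\qquad u:=\ub+v,\qquad
 \tilde\rho:=\rb+w .
\]
These functions depend on $h$ locally in time. They satisfy
\begin{equation}\label{small}
 \partial^\alpha w,\ \partial^\alpha v_1\lesssim\theta N^{c_\alpha},\qquad
 \partial^\alpha v_2\lesssim\theta^2N^{c_\alpha}.
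\end{equation}
By \eqref{scales}, $w$ and $v$ extend smoothly by zero to $t\ge T_*$. Let
\[
 R_3:=f'(\rb+w)-f'(\rb)-f''(\rb)w-\tfrac12f'''(\rb)w^2,
\]
which is $w^3$ times a smooth function of $(\rb,w)$. The equation for $\rb$ gives
\begin{align}
 \dt\tilde\rho+u\cdot\nabla\tilde\rho+A\bigl(A\tilde\rho+F(\tilde\rho)\bigr)
 &=(\cL w+v_1\cdot\nabla\rb)+(q+v_2\cdot\nabla\rb)+v_2\cdot\nabla w-\Delta R_3\notag\\
 &=-h+e_0,\label{resid}
\end{align}
where, by \eqref{scales}, \eqref{E} and \eqref{small},
\begin{equation}\label{e0}
 e_0:=\tfrac12\chi^2E+v_2\cdot\nabla w-\Delta R_3\lesssim\theta^2/N .
\end{equation}
Moreover, $\tilde\rho$ has mean value $m$, by \eqref{sharp}.

\step{Iteration}
Set
\[
 t_n:=T_*-1/n,\qquad I_n:=(t_n,t_{n+1}),\qquad\delta_n:=\exp(-2n^2-n^{4/3}).
\]
We take $h:=0$ up to the time $t_{n_0}$ and construct $h$ successively on $I_n$ for
$n\ge n_0$. The large integer $n_0$ is chosen below, and no constant depends on it. Let
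$\rho$ be a solution with mean value $m$ whose velocity is $\ub+v$ for $t\ge t_{n_0}$. The
induction hypothesis is that $h$ has been defined up to $t_n$, in accordance with
\eqref{adm}, and that there is $t_n'\in(t_{n-1},t_n]$ with
\begin{equation}\label{ind}
 h=0\ \text{on }[t_n',t_n],\qquad\|\rho(t_n')-\tilde\rho(t_n')\|\le\delta_n .
\end{equation}
For $n=n_0$ we require $t_{n_0}'=t_{n_0}$.

Let $y$ solve $\cL y=0$ on $(t_n',t_n)$ with $y(t_n')=\rho(t_n')-\tilde\rho(t_n')$, and
continue it over $I_n$ by Proposition~\ref{Null}. This defines $h$ on~$I_n$. With
$I:=(t_n',t_{n+1})$, and since $|I_n|^{-1/2}\le n+1$, we have
\[
 |y|_I\le e^{cn}\delta_n,\qquad\|h\|_{C^k(\omega\times I_n)}\le e^{c_kn}\delta_n .
\]
On $I_n$ we have $\delta_n\le\theta^2\exp(4n+2-n^{4/3})$. So, if $n_0$ is large,
\eqref{adm} holds on $I_n$ with constants that depend only on the $c_k$, and
$|v|,|w|\le1$ on~$I$.

The difference $Y:=\rho-\tilde\rho-y$ has zero mean value and vanishes at~$t_n'$. By
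\eqref{eq} and \eqref{resid},
\[
 \dt Y+u\cdot\nabla Y+A\bigl(AY+F(\rho)-F(\tilde\rho+y)+e_1\bigr)=-e_0-v\cdot\nabla y
 \qquad\text{on }I,
\]
where $e_1:=F(\tilde\rho+y)-F(\tilde\rho)-by$. Since $\tilde\rho$ is bounded, \eqref{hp1}
gives $|e_1|\le c(|w||y|+|y|^2+|y|^3)$. By \eqref{GN},
\[
 \|e_1\|_{\cV^*}\le c\,\|e_1\|_{6/5}
 \le c\,\bigl(\|w\|_\infty+\|y\|+\|y\|^2\bigr)\|y\|_\cW .
\]
We test the equation by $\cN Y$ and put $\|Y\|_*^2:=(Y,\cN Y)$. We have
\begin{gather*}
 (F(\rho)-F(\tilde\rho+y),Y)\ge-C_0\|Y\|^2,\qquad
 |(u\cdot\nabla Y,\cN Y)|\le c\,\|Y\|\|Y\|_*,\\
 \|Y\|^2\le\|Y\|_*\,(AY,Y)^{1/2},\qquad\|Y\|_\cV^2\le c\,(AY,Y).
\end{gather*}
Young's inequality and Gronwall's lemma therefore yield
\[
 \int_I\|Y\|^2\le c\int_I\bigl(\|e_0\|^2+\|v\cdot\nabla y\|^2+\|e_1\|_{\cV^*}^2\bigr).
\]
In view of \eqref{small} and \eqref{e0}, we obtain
\[
 \|Y\|_{L^2(I;\cH)}\le e^{cn}\bigl(e^{-2n^2-n^{3/2}}+\delta_ne^{-n^2+cn^{3/2}}
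 +\delta_n^2\bigr)\le\exp(-2n^2-n^{3/2}+cn).
\]
Both $y$ and $h$ vanish on the second half of $I_n$, whose length is at least $1/(4n^2)$.
This half thus contains a time $t_{n+1}'$ with
\[
 \|\rho(t_{n+1}')-\tilde\rho(t_{n+1}')\|\le\exp(-2n^2-n^{3/2}+cn)\le\delta_{n+1},
\]
provided that $n_0$ is large. This is \eqref{ind} for $n+1$.

\step{Conclusion}
We fix $n_0$ so large that all of the above holds and that
$\|\tilde\rho(t_{n_0})-m\|<R(t_{n_0})$. The latter is possible by \eqref{below} and
\eqref{small}. On $[t_{n_0-1},t_{n_0}]$, the functions $\tilde\rho$ and $v$ are those
belonging to $h=0$, so they are known in advance. We apply Proposition~\ref{Approx} at the
time $t_{n_0}$ with
\[
 z=\tilde\rho(t_{n_0}),\qquad\eps=\delta_{n_0},\qquad U=1+\sup|\ub| .
\]
After $t''$ we use the velocity $\vartheta(t)(\ub+v)$, where the smooth cutoff
$\vartheta:\R\to[0,1]$ vanishes for $t\le\max\{t'',t_{n_0-1}\}$ and equals one for
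$t\ge t_{n_0}$. Then \eqref{ind} holds for $n=n_0$, and hence for all $n\ge n_0$.

The resulting velocity belongs to $\cU$ and equals $\ub$ for $t\ge T_*$. We have
$t_n'\to T_*$ and
\[
 \|\rho(t_n')-\rb(t_n')\|\le\delta_n+\|w(t_n')\|\to0 ,
\]
so $\rho(T_*)=\rb(T_*)$ by continuity. The estimate used for $Y$, now without error terms,
gives $\rho=\rb$ for $t\ge T_*$. This proves the first inclusion in \eqref{incl} in its
precise form.

\step{The homogeneous state}
Suppose that $f'(m)=f_\Gamma'(m)$ and $\rho(T)=m$, and let $0<a<T$. As shown in
Section~\ref{LINEAR}, $\rho$ is bounded on $[a,T]$. Since $F(m)$ is a constant, \eqref{eq}
shows that $Y:=\cN(\rho-m)$ belongs to $H^1(a,T;\cH)\cap L^2(a,T;D(A^2))$ and satisfies
\[
 \|\dt Y+A^2Y\|\le\|F(\rho)-F(m)\|+\|\cN\dv((\rho-m)u)\|\le c\,\|AY\| .
\]
The backward uniqueness theorem of \cite{BT} states that, for a positive self-adjoint
operator $S$, a function of this regularity with $\|\dt Y+SY\|\le c\|S^{1/2}Y\|$ and
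$Y(T)=0$ vanishes identically. We apply it to $S=A^2$ on the functions with zero mean value
and let $a\to0$. This gives $\rho_0=m$, contrary to \eqref{hp3}. The proof of
Theorem~\ref{Main} is complete.\hfill$\square$

\section{Longtime behavior}\label{LONG}

It remains to prove Theorem~\ref{Longtime}. Let $r_s:=\|\rho^s-m\|>0$. It suffices to show
that
\begin{equation}\label{gpos}
 \gamma>0\quad\text{on }(0,r_s].
\end{equation}
Indeed, then $R(T)>r_s$ for all large $T$, and Theorem~\ref{Main} applies with $\rb=\rho^s$
and $\ub=0$. For the potentials under consideration,
\begin{equation}\label{Greg}
 G(v)=-\|Av\|^2+\kappa\iO(1-3v^2)|\nabla v|^2+\kappa\iG(1-3v^2)|\nabla_\Gamma v|^2 .
\end{equation}
We write $\rho$ for $\rho^s$, and $\mu^s$ for the constant $A\rho+F(\rho)$. By elliptic
regularity, $\rho$ is smooth in~$\Omega$.

\step{The case of zero mean value}
We have $G(\rho)=-(A\rho,\mu^s)=0$. Hence \eqref{Greg} gives
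\[
 G(\sigma\rho)=3\kappa\sigma^2(1-\sigma^2)
 \Bigl(\iO\rho^2|\nabla\rho|^2+\iG\rho^2|\nabla_\Gamma\rho|^2\Bigr).
\]
So $\gamma>0$ on $(0,r_s)$, and $\gamma(r_s)\ge0$. Assume that $\gamma(r_s)=0$. Then $\rho$
maximizes $G$ among the elements of $\cW$ with zero mean value and norm~$r_s$. For
$w\in C_c^\infty(\Omega)$, the equation $\Delta\rho=f'(\rho)-\mu^s$ yields
\[
 G'(\rho)w=-\iO\bigl(\Delta^2\rho-f''(\rho)\Delta\rho\bigr)w
 =-6\kappa\iO\rho|\nabla\rho|^2w .
\]
By the Lagrange multiplier rule, $\rho|\nabla\rho|^2=\alpha_0+\alpha_1\rho$ in $\Omega$ for
some constants $\alpha_0,\alpha_1$. Since $\rho$ changes sign in $\Omega$, we have
$\alpha_0=0$. So $|\nabla\rho|^2=\alpha_1$ on the open set $\{\rho>0\}$. Here $\alpha_1>0$,
because $\rho$ takes all small positive values and cannot be locally constant on this set.

Differentiating this identity twice, we see that the Hessian $M:=D^2\rho$ satisfies
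$M'=-M^2$ along an integral curve $x'(\sigma)=\nabla\rho(x(\sigma))$. Thus, for small
$\sigma$, we have $\Delta\rho=\sum_i\lambda_i/(1+\sigma\lambda_i)$ on the curve, where the
$\lambda_i$ are the eigenvalues of $M$ at $x(0)$. On the other hand,
$\rho=\rho(x(0))+\alpha_1\sigma$ on the curve, so that
$\Delta\rho=\kappa(\rho^3-\rho)-\mu^s$ is a polynomial of degree three in~$\sigma$. These
two rational functions behave differently at infinity and cannot agree on an interval.
Hence $\gamma(r_s)>0$, and \eqref{gpos} holds.

\step{The case of a deep quench}
Testing the stationary equation by $\rho-m$ gives $(\rho^3-\rho,\rho-m)\le0$. Therefore
$r_s\le r_1$, where $r_1$ depends only on $\Omega$ and~$m$. Take
$e_0\in\cS\cap C_c^\infty(\Omega)$ vanishing on some ball, and a nonzero test function
$\chi$ supported in that ball. Let $e\in\cS$ be the normalization of
$e_0+k^{-3/2}\partial_1(\chi\sin kx_1)$. As $k\to\infty$, the function $e$ tends to zero
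uniformly on the ball while its Dirichlet integral there diverges. Outside the ball it
stays bounded in~$C^1$. Since $3m^2<1$, we can fix $k$ such that
\[
 \iO\bigl(1-3(m+re)^2\bigr)|\nabla e|^2\ge1\qquad\text{for all }r\in[0,r_1].
\]
By \eqref{Greg}, $\gamma(r)\ge r(\kappa-\|Ae\|^2)$ on $(0,r_1]$. So \eqref{gpos} holds for
$\kappa\ge\kappa_0:=1+\|Ae\|^2$, and Theorem~\ref{Longtime} is proved.\hfill$\square$

\end{document}
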